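# Limits of Robustness for Almost Isometric Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately latent variables $S\in\mathbb R^d$ can be recovered from the exact distribution of $X=f(S)\in\mathbb R^D$, $D>d$, when the Jacobian of $f$ and its inverse are $\varepsilon$-close to isometries in $L^p$. The minimax error in $L^q$ has order $\varepsilon^{\min(1,q_*/q)}$, where $q_*=0$ for $p<2$, $q_*=\infty$ for $p\ge 2d-2$, and $q_*=\frac{2pd(d-2)}{(d-1)(2d-2-p)}$ in between. In particular, the linear bound at the Sobolev exponent stated by Buchholz and Schölkopf fails for every $1<p<d$. We then classify the isometry penalties $\sum_i w(\sigma_i(Df))$ that make Independent Component Analysis (ICA) robust. If $w(a)+w(b)$ grows at least linearly in $a/b$, a small penalty approximately identifies the sources. Otherwise every measure-preserving rearrangement of uniform sources is a limit of spurious solutions, and no estimator can guarantee a positive correlation with the sources.

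## 1 Introduction

A learned representation can be expected to reflect the factors that generated the data only if the data determine those factors. For nonlinear mixtures of independent sources they do not (Hyvärinen & Pajunen, 1999). One remedy is to require the mixing to be a local isometry (Horan et al., 2021). Real mixing functions satisfy this at best approximately, and training objectives enforce it only on average. It is therefore important to know what an averaged constraint determines.

Buchholz & Schölkopf (2024), cited below as [BS], posed this question. They introduced an $L^p$ distance $\Theta_p(f)$ to the local isometries and stated that the latent variables can be recovered up to a rigid motion with error $C\Theta_p(f)$ in $L^{dp/(d-p)}$. From this they derived a guarantee for ICA. Nelson et al. (2026) later obtained uniform error bounds under the stronger assumption of a pointwise bi-Lipschitz bound. In geometry, Kupferman et al. (2019) showed that limits of manifolds under two-sided $L^p$ distortion are unique when $p$ is large enough. We know of no earlier minimax lower bound for the averaged problem.

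We show how far the guarantees of [BS] can be taken when the observations have larger dimension than the latent variables.

1. We find the minimax recovery rate for all $d\ge2$ and all finite $p,q\ge1$. It is governed by a critical exponent $q_*$ that is not a Sobolev exponent.
2. We deduce that the bound of [BS] fails throughout its stated range when $D>d$, and we locate the incorrect step. Their bound on the mean correlation coefficient is achievable exactly when $p\ge2$, and then no condition on a contrast function is needed.
3. We give a necessary and sufficient condition for a penalty on the singular values to yield robust ICA. When it fails, identifiability is lost completely.

Section 2 fixes the model and Section 3 explains the source of non-identifiability. The rates are in Section 4, the classification is in Section 5, and all proofs are in the supplement. Constants $c,C>0$ may vary between occurrences, and $\asymp$ denotes equality up to such constants.

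## 2 Setting

Throughout, $D>d\ge2$, and $\Lambda\ge4^d$ is fixed. We write $B_r$ for the closed ball of radius $r$ around the origin.

**Assumption.** The class $\mathcal P$ consists of the distributions on $\mathbb R^d$ whose support $\Omega$ is convex, with $B_{1/\Lambda}\subset\Omega\subset B_\Lambda$, and whose density on $\Omega$ lies in $[1/\Lambda,\Lambda]$.

If $\mathbb P\in\mathcal P$ has independent components, then $\Omega$ is a box. The main example is the uniform distribution $\mathbb P_0$ on $\Omega_0=[-\sqrt3,\sqrt3]^d$, whose components are centered and have unit variance.

A *model* is a pair $(f,\mathbb P)$ with $\mathbb P\in\mathcal P$ and $f:\Omega\to\mathbb R^D$ a $C^1$ embedding. We observe $X=f(S)$ with $S\sim\mathbb P$. In terms of the singular values $\sigma_i$ of $Df(s)$, the distance of [BS] is
$$
\Theta_p^p(f)=\int_\Omega\Big(\sum_i(\sigma_i-1)^2\Big)^{p/2}+\Big(\sum_i(\sigma_i^{-1}-1)^2\Big)^{p/2}\,ds .
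$$

An *estimator* $\phi$ assigns to each observational distribution $\mu=f_*\mathbb P$ a Borel map $\phi_\mu:\mathbb R^D\to\mathbb R^d$, and outputs $\hat S=\phi_\mu(X)$. It knows $\mu$ exactly and has no computational restrictions. The minimax error is
$$
\mathcal R_{p,q}(\varepsilon)=\inf_\phi\ \sup_{(f,\mathbb P):\,\Theta_p(f)\le\varepsilon}\ \inf_L\ \big(\mathbb E|\hat S-L(S)|^q\big)^{1/q},
$$
where $L$ ranges over the isometries of $\mathbb R^d$. For ICA we use the mean correlation coefficient
$$
\operatorname{MCC}(\hat S,S)=\max_{\pi}\frac1d\sum_i|\operatorname{Corr}(\hat S_{\pi(i)},S_i)|.
$$
The maximum is over permutations, and undefined correlations count as zero.

## 3 Robustness and Shared Distortion

Suppose that two models generate the same observations. Their latent variables are related by the *transition map* $T=\tilde f^{-1}\circ f$. The strategy of [BS] is to show that $DT$ is close to $\mathrm{SO}(d)$ and then to apply the rigidity theorem of Friesecke et al. (2002). The first step uses the inequality
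$$
\operatorname{dist}(AB,\mathrm{SO}(d))\le\tfrac32\operatorname{dist}(A,\mathrm{SO}(d))+\tfrac32\operatorname{dist}(B,\mathrm{SO}(d))
$$
from [BS, Lemma C.3]. This is false for $A=B=t\,\mathrm{Id}$ with $t>2$. Large distortions multiply, so $L^p$ bounds for $f$ and $\tilde f$ control $DT$ only in $L^{p/2}$.

This loss is real. Let $T$ be a volume-preserving diffeomorphism of $\Omega_0$, and let $\lambda_i$ be the singular values of $DT$. The Nash–Kuiper theorem gives an embedding $f$ into $\mathbb R^{d+1}$ with
$$
Df^\top Df=(DT^\top DT)^{1/2}.
$$
Then $f$ and $\tilde f=f\circ T^{-1}$ generate the same observations. Their singular values are $\lambda_i^{1/2}$ and $\lambda_i^{-1/2}$, so each model carries only the square root of the distortion of $T$.

For example, take a radius-dependent rotation (Hyvärinen & Pajunen, 1999) that turns a ball rigidly and returns to the identity across a layer of width $\tau$. In the layer $|DT|\approx1/\tau$, so both models have $\Theta_p^p\approx\tau^{1-p/2}$. For $p<2$ this tends to zero. Related twists are used by Azevedo & Azevedo (2025) to study volume-preserving maps in $W^{1,p}$ with $p<1$.

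For $p\ge2$, only a small part of the mass can be moved far at small cost. The size of that part determines the rate in $L^q$.

## 4 Optimal Rates for Approximate Local Isometries

Define
$$
q_*=\begin{cases}0,&1\le p<2,\\[1mm]
\dfrac{2p\,d(d-2)}{(d-1)(2d-2-p)},&2\le p<2d-2,\\[3mm]
\infty,&p\ge2d-2.\end{cases}
$$

**Theorem 1.** *Let $D>d\ge2$ and $1\le p,q<\infty$. For $0<\varepsilon\le1$,*
$$
\mathcal R_{p,q}(\varepsilon)\asymp\varepsilon^{\min(1,\,q_*/q)},
$$
*with constants depending only on $d,p,q,\Lambda$. The lower bound holds already for smooth $f$, $D=d+1$, and known $\mathbb P=\mathbb P_0$. The upper bound is attained by $\hat S=\tilde f^{-1}(X)$ for any model that generates the observations and has $\Theta_p(\tilde f)\le\varepsilon$.*

The upper bound is proved in Appendix C and the lower bound in Appendix D.

In the middle range, the extremal transition map resembles a necklace. Two beads of radius $\tau^{(d-2)/(d-1)}$ sit opposite each other on a circular string of radius $\tau$. The map turns the necklace by half a revolution, preserves volume, and deforms only a coating of thickness $\tau$. The beads carry far more mass than the string, but coating them costs no more than coating the string.

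The matching upper bound does not follow from rigidity in $L^{p/2}$. That argument, combined with the Sobolev embedding and the boundedness of $T$, gives a linear rate only up to $q=2dp/(2d-p)$. For $p>2$ this is smaller than $q_*$. The additional gain comes from using $T$ and $T^{-1}$ simultaneously. For $d=3$ the exponents compare as follows.

| $p$ | $3/2$ | $2$ | $5/2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| Stated in [BS] | $3$ | $6$ | $15$ | – | – |
| $2dp/(2d-p)$ | – | $3$ | $30/7$ | $6$ | $12$ |
| Critical exponent $q_*$ | $0$ | $3$ | $5$ | $9$ | $\infty$ |

**Remark.**

- [BS, Theorem 4.1], in its complete form with approximate minimizers [BS, Theorem E.5], would give an estimator with error $O(\varepsilon)$ in $L^{dp/(d-p)}$ for $\mathbb P=\mathbb P_0$. We have $q_*<dp/(d-p)$ for all $1<p<d$; see (5). That statement is therefore false for every such $p$ when $D>d$, and changing the estimator cannot restore it.
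- The case $D=d$ and the results of [BS] on perturbed linear ICA are unaffected.

## 5 Which Isometry Penalties Identify the Sources

We now allow other measures of distortion. A *penalty* is a continuous function $w:(0,\infty)\to[0,\infty)$ that vanishes exactly at $1$, is nonincreasing on $(0,1]$, and is nondecreasing on $[1,\infty)$. Put
$$
E_w(f)=\int_\Omega\sum_iw(\sigma_i(Df))\,ds,\qquad
\gamma(w)=\liminf_{a/b\to\infty}\ \frac{w(a)+w(b)}{a/b}.
$$
The best guaranteed correlation is
$$
\mathcal M_w(\varepsilon)=\sup_\phi\ \inf_{(f,\mathbb P)}\operatorname{MCC}(\hat S,S),
$$
where the infimum is over models with independent components and $E_w(f)\le\varepsilon$.

**Theorem 2.** *Let $D>d\ge2$ and let $w$ be a penalty.*

1. *If $\gamma(w)>0$, then $\mathcal M_w(\varepsilon)\to1$ as $\varepsilon\to0$. If in addition $w(\sigma)\ge c(\sigma-1)^2$ near $1$, then $\mathcal M_w(\varepsilon)\ge1-C\varepsilon$, with $C$ depending on $d,\Lambda,w$.*
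2. *If $\gamma(w)=0$, then $\mathcal M_w(\varepsilon)=0$ for every $\varepsilon>0$, even when $\mathbb P=\mathbb P_0$ is known.*

Two indistinguishable models do not suffice for the second claim, because an estimator can be correlated with both. We construct arbitrarily many, with prescribed transition maps.

**Theorem 3.** *Suppose $\gamma(w)=0$. Let $\Phi_1,\dots,\Phi_N:\Omega_0\to\Omega_0$ be measurable maps preserving $\mathbb P_0$, and let $\delta>0$. There are smooth embeddings $f_0,\dots,f_N:\Omega_0\to\mathbb R^{d+1}$ such that all $(f_j)_*\mathbb P_0$ coincide, $E_w(f_j)\le\delta$ for all $j$, and*
$$
\|f_j^{-1}\circ f_0-\Phi_j\|_{L^2(\mathbb P_0)}\le\delta\qquad(1\le j\le N).
$$

Both theorems are proved in Appendix E, where we also check the following examples.

| Penalty $w(\sigma)$ | Robust? |
|---|---|
| $\lvert\sigma-1\rvert^p+\lvert\sigma^{-1}-1\rvert^r$ | exactly when $1/p+1/r\le1$ |
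| $(\sigma-\sigma^{-1})^2$ | yes |
| $(\sigma^2-1)^2$, or any $w$ bounded near $0$ | no |
| $\log^2\sigma$ | no |

The third row contains the autoencoder regularizer $|Df^\top Df-\mathrm{Id}|_F^2$; see, e.g., Osipov (2026). It also shows that the inverse term in $\Theta_p$ is necessary for every finite $p$.

**Corollary 4.** *Consider models with independent components and $\Theta_p(f)\le\varepsilon$. For $p\ge2$, some estimator guarantees $\operatorname{MCC}\ge1-C\varepsilon^2$. For $p<2$, no estimator guarantees any positive lower bound.*

Indeed, $\Theta_p^p\asymp E_w$ for the first row with $r=p$, and $\Theta_2\le C\Theta_p$ for $p\ge2$.

**Remark.** For the contrast $\log\cosh$, [BS, Theorem 5.11] states the bound $1-C\Theta_p^2$ with $p=3d/(d+3)$. Uniform sources satisfy its non-degeneracy condition, because integration by parts gives
$$
\mathbb E[S_i\tanh S_i-\tanh'S_i]=-\tfrac12\operatorname{Cov}(S_i^2,\tanh'S_i)>0.
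$$
For $2\le d\le5$ we have $p<2$, so no estimator has this guarantee. For $d\ge6$, Corollary 4 proves it with the optimal exponent $p=2$ and without a contrast function.

## 6 Conclusion

An averaged isometry constraint must control the product of the stretching in one model and the compression in another. This determines which penalties identify the sources, and leads to the exact recovery rate under $\Theta_p$. Our results concern population distributions with bounded convex support, and we do not track the dependence on $d$. The lower bounds use mixing functions with large derivatives on small sets. It remains to understand how bounds on higher derivatives change the threshold and the rates.

# Supplementary Material

Appendix A lists the published results that we use. Appendix B proves a pointwise estimate for transition maps. Appendices C and D prove the two halves of Theorem 1, and Appendix E treats general penalties.

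## A Notation and Standard Results

We write $|A|$ for the Frobenius norm of a matrix or the Lebesgue measure of a set. Norms $\|\cdot\|_q$ refer to Lebesgue measure, which on $\Omega$ is comparable to $\mathbb P$. For a bounded, compactly supported function $k\ge0$, the Riesz potential is
$$
Ik(s)=\int k(y)\,|s-y|^{1-d}\,dy .
$$
Functions on $\Omega$ are extended by zero. In (R1)–(R3), all maps go from the unit ball to $\mathbb R^d$.

**(R1) Rigidity** (Friesecke et al., 2002, Theorem 3.1). For $v\in W^{1,2}$ there is $Q\in\mathrm{SO}(d)$ with $\|Dv-Q\|_2\le C\|\operatorname{dist}(Dv,\mathrm{SO}(d))\|_2$.

**(R2) Truncation** (ibid., Proposition A.1). For $u\in W^{1,1}$ and $\lambda>0$ there is $v$ with $\|Dv\|_\infty\le C\lambda$ and $\|Du-Dv\|_1\le C\int_{|Du|>\lambda}|Du|$.

**(R3) Korn–Poincaré inequality** (Kohn, 1982; Temam, 1985). For $z\in W^{1,1}$ there are a skew matrix $Y$ and a vector $y$ with $\|z-Ys-y\|_1\le C\|Dz+Dz^\top\|_1$.

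**(R4) Riesz potentials** (Stein, 1970, Chapter V). For $1\le m<d$ and $m^*=dm/(d-m)$, we have $|\{Ik>t\}|\le C(\|k\|_m/t)^{m^*}$. If also $m>1$, then $\|Ik\|_{m^*}+\|\nabla Ik\|_m\le C\|k\|_m$. For $k$ supported in $\Omega$, Young's inequality gives $\|Ik\|_{L^m(\Omega)}\le C\|k\|_m$ for all $m\ge1$.

**(R5) Sobolev inequalities.** For $1\le m<n$ and compactly supported $v\in W^{1,m}(\mathbb R^n)$, we have $\|v\|_{nm/(n-m)}\le C\|\nabla v\|_m$. If $\Omega$ is as in Section 2 and $v\in W^{1,1}(\Omega)$ vanishes on at least half of $\Omega$, then $\|v\|_{d/(d-1)}\le C(d,\Lambda)\|\nabla v\|_1$.

**(R6) Isometric embedding** (Nash, 1954; Kuiper, 1955). If a closed Riemannian $d$-manifold has a smooth, strictly short embedding into $\mathbb R^{d+1}$, then it has a $C^1$ isometric embedding into $\mathbb R^{d+1}$.

## B Pointwise Rigidity for Transition Maps

The case $p=2$ requires a rigidity estimate in $L^1$. Kohn (1982) proved one for a different measure of strain. We derive the version that we need from (R1)–(R3).

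**Lemma 5.** *Let $B$ be a ball of radius $r$ and let $u:B\to\mathbb R^d$ be Lipschitz. There is a rigid motion $L$ with*
$$
\int_B|u-L|\le Cr\int_B\operatorname{dist}(Du,\mathrm{SO}(d)).
$$

*Proof.* Rescale to the unit ball and call the integral on the right $\delta$. If $\delta\ge1$, apply the Poincaré inequality to $u-\mathrm{id}$.

Otherwise apply (R2) with $\lambda=2\sqrt d$. Where $|Du|>\lambda$ we have $|Du|\le2\operatorname{dist}(Du,\mathrm{SO}(d))$, so $\|Du-Dv\|_1\le C\delta$. Since $Dv$ is bounded, $\int\operatorname{dist}^2(Dv,\mathrm{SO}(d))\le C\delta$. By (R1), after a rotation of the target, $z=v-\mathrm{id}$ satisfies $\|Dz\|_2^2\le C\delta$.

A rotation $Q$ satisfies $Q+Q^\top-2\,\mathrm{Id}=-(Q-\mathrm{Id})^\top(Q-\mathrm{Id})$. If $Q$ is a rotation closest to a matrix $F$, then $|Q-\mathrm{Id}|\le2|F-\mathrm{Id}|$. Hence
$$
|F+F^\top-2\,\mathrm{Id}|\le2\operatorname{dist}(F,\mathrm{SO}(d))+4|F-\mathrm{Id}|^2 .
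$$
Now (R3) gives $\|z-Ys-y\|_1\le C\delta$ with $Y$ skew. By the Poincaré inequality, $z$ is within $C\sqrt\delta$ of a constant in $L^1$. Thus $|Y|\le C\sqrt\delta$, and the rotation $e^Y$ is within $C\delta$ of $\mathrm{Id}+Y$. So $v$ is within $C\delta$ of a rigid motion in $L^1$. Finally, $u-v$ is within $C\delta$ of a constant. ∎

We make this pointwise by the usual chain of balls (Hajłasz & Koskela, 2000).

**Lemma 6.** *Let $\Omega$ be as in Section 2, let $u\in C^1(\Omega,\mathbb R^d)$, and let $k=\operatorname{dist}(Du,\mathrm{SO}(d))$. There is a rigid motion $L$ with $|u-L|\le C\,Ik$ on $\Omega$.*

*Proof.* Fix $s\in\Omega$ and put $\theta=1-1/(2\Lambda^2)$. Let $B^j$ be the ball with center $(1-\theta^j)s$ and radius $r_j=\theta^j/\Lambda$. By convexity $B^j\subset\Omega$. Each $B^j$ lies within distance $Cr_j$ of $s$, and $B^j\cap B^{j+1}$ contains a ball of radius $r_j/2$.

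Let $L_j$ be given by Lemma 5 on $B^j$. The map $L=L_0$ does not depend on $s$. Since $L_j-L_{j+1}$ is affine,
$$
|L_j(s)-L_{j+1}(s)|\le Cr_j^{-d}\int_{B^j\cap B^{j+1}}|L_j-L_{j+1}|\le Cr_j^{1-d}\int_{B^j\cup B^{j+1}}k .
$$
We have $L_j(s)\to u(s)$ because $u$ is Lipschitz. Sum over $j$ and use $\sum_jr_j^{1-d}\mathbf 1_{|y-s|\le Cr_j}\le C|y-s|^{1-d}$. ∎

Now let two models satisfy $f_*\mathbb P=\tilde f_*\tilde{\mathbb P}$. Their images coincide, and $T=\tilde f^{-1}\circ f:\Omega\to\tilde\Omega$ is a $C^1$ diffeomorphism that maps boundary to boundary. Since $T_*\mathbb P=\tilde{\mathbb P}$, it changes volumes by a factor of at most $\Lambda^2$ in either direction. After reflecting a coordinate in the second model, we may assume $\det DT>0$.

Let $a(s)$ and $b(s)$ be the largest and smallest among the singular values of $Df(s)$ and $D\tilde f(T(s))$. Define
$$
k=a/b-1,\qquad k_1=k\mathbf 1_{k\le1},\qquad k_2=k\mathbf 1_{k>1}. \tag{1}
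$$
Write $\tilde k,\tilde k_1,\tilde k_2$ for their compositions with $T^{-1}$. The identity $Df=(D\tilde f\circ T)\,DT$ shows that the singular values of $DT$ lie in $[(1+k)^{-1},1+k]$. In particular, $|DT|+|(DT)^{-1}|\le C(1+k_2)$.

**Lemma 7.** *There is a rigid motion $L$ such that $h=T-L$ satisfies, for all $s\in\Omega$,*
$$
|h(s)|\le C\min\big\{Ik(s),\ I\tilde k(T(s)),\ 1+\|k\|_1\big\}. \tag{2}
$$

*Proof.* Both $DT$ and its inverse are within $\sqrt d\,k$ of $\mathrm{SO}(d)$. Lemma 6, applied to $T$ and $T^{-1}$, gives rigid motions $L,\tilde L$ with
$$
|T-L|\le C\,Ik,\qquad |T-\tilde L^{-1}|=|\tilde L\circ T-\mathrm{id}|\le C\,(I\tilde k)\circ T .
$$
Integrating gives $\|L-\tilde L^{-1}\|_{L^1(\Omega)}\le C\|\tilde k\|_1$. This difference is affine, so the same bound holds uniformly on $\Omega$. Since $I\tilde k\ge c\|\tilde k\|_1$ on $\tilde\Omega$, the second bound in (2) follows. The third holds because $\|h\|_1\le C\|k\|_1$ and the oscillation of $h$ is at most $4\Lambda$. ∎

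## C Proof of the Upper Bound in Theorem 1

**The key lemma.** The next inequality refines the Sobolev inequality for a displacement. It allows us to ignore the gradient at all points that both start and end in a thin union of slabs.

**Lemma 8.** *Let $T:\Omega\to\mathbb R^d$ be a $C^1$ diffeomorphism onto its image, $h=T-\mathrm{id}$, and $t>0$. Suppose $Z=\{|h|>t\}$ has measure at most $|\Omega|/2$. Fix a coordinate $i$ and a Borel set $\mathcal B\subset\mathbb R$ with $|\mathcal B|\le t$, and put*
$$
Z'=\{s\in Z:\ s_i\notin\mathcal B\ \text{ or }\ T_i(s)\notin\mathcal B\}.
$$
*Then*
$$
t\,|\{|h_i|\ge3t\}|^{(d-1)/d}\le C\int_{Z'}(1+|DT|).
$$

*Proof.* Let $\psi(z)=\int_0^z\mathbf 1_{\mathbb R\setminus\mathcal B}$ and $u(s)=\psi(T_i(s))-\psi(s_i)$. Then $|h_i|-t\le|u|\le|h_i|$. The Lipschitz function $v=(|u|-t)_+$ therefore vanishes outside $Z$ and is at least $t$ on $\{|h_i|\ge3t\}$. Preimages of null sets under $T$ are null, so almost everywhere
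$$
\nabla u=\mathbf 1_{T_i\notin\mathcal B}\,\nabla T_i-\mathbf 1_{s_i\notin\mathcal B}\,e_i .
$$
Hence $|\nabla v|\le(1+|DT|)\mathbf 1_{Z'}$. Apply (R5) to $v$. ∎

**Reduction.** For $p<2$ the upper bound follows from the boundedness of the supports. Let $p\ge2$, and consider two models with the same observations and $\Theta_p\le\varepsilon$. We may assume that $\varepsilon$ is small.

Put $x=\max(|a-1|,|b^{-1}-1|)$. Then $\int x^p\le C\varepsilon^p$ and $k\le2x+x^2$, so $\min(k^p,k^{p/2})\le3^px^p$. With $m=p/2$, this gives
$$
\|k_1\|_p+\|\tilde k_1\|_p\le C\varepsilon,\qquad \|k_2\|_m+\|\tilde k_2\|_m\le C\varepsilon^2. \tag{3}
$$
In particular $|h|\le C$ by (2). It suffices to prove
$$
\|h\|_q\le C\varepsilon \tag{4}
$$
in the following two cases.

- (I) $d\ge3$, $2\le p<2d-2$, and $q=q_*$.
- (II) $d=p=2$, and $q>4$ is arbitrary.

Smaller $q$ follow from Hölder's inequality. For $q>q_*$ we use $\int|h|^q\le C\int|h|^{q_*}$. For $p\ge2d-2$ we use $\Theta_{p'}\le C\Theta_p$ for $p'\le p$, together with (II) if $d=2$, and with $q_*(p')\to\infty$ as $p'\uparrow2d-2$ if $d\ge3$.

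In case (I), write $q=p\kappa$ with $\kappa=\frac{d(d-2)}{(d-1)(d-1-m)}$. Then
$$
\kappa\ge\frac d{d-m},\qquad \kappa(d-p)<d. \tag{5}
$$
After clearing denominators, these inequalities read $m\ge1$ and $m(3-d)<1$.

In both cases set $r=dq/(d+q)$ and $\beta=r/d$. We have $q\ge2m^*$ and $1<r<\min(p,d)$, by (5) in case (I) and directly in case (II). Split the integral defining $Ik_1$ at radius $\varepsilon^\beta$. Using $k_1\le1$ inside and Hölder's inequality outside gives
$$
Ik_1\le C\varepsilon^\beta+C\|k_1\|_r\,\varepsilon^{\beta(1-d/r)}\le C\varepsilon^\beta. \tag{6}
$$
The same holds for $I\tilde k_1$.

**Lemma 9.** *There is $t_1\asymp\varepsilon^\beta$ such that, for $t\ge t_1$, the set $\{|h|>t\}$ has measure at most $Ct^d(\varepsilon^p/t^d)^\kappa$ in case (I), and measure zero in case (II).*

*Proof.* Move $\tilde\Omega$ rigidly so that $L=\mathrm{id}$. Put $U=Ik_2$, $\tilde U=I\tilde k_2$, and $Z=\{|h|>t\}$. Let $t\ge C_0\varepsilon^\beta$ with $C_0$ large. By (2) and (6),
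$$
|h(s)|>t/2\quad\Longrightarrow\quad U(s)>ct\ \text{ and }\ \tilde U(T(s))>ct. \tag{7}
$$
By (R4) and (3),
$$
|\{|h|>t/2\}|\le C(\varepsilon^2/t)^{m^*}. \tag{8}
$$
This proves case (I) for $m=1$. It also shows that $|Z|\le|\Omega|/2$. In the remaining cases it suffices to bound $|\{|h_i|\ge3t\}|$ for each $i$, and then to take $t_1=3\sqrt d\,C_0\varepsilon^\beta$.

*Case (I) with $m>1$.* Put $y=\varepsilon^p/t^d\le1$ and $\nu=\frac{d-1}{d-1-m}$. Define the slice energy
$$
\xi(z)=\int_{\{s\in\mathbb R^d:\,s_i=z\}}|\nabla U|^m+|\nabla\tilde U|^m .
$$
By (R4), $\int\xi\le C_1\varepsilon^p$. So $\mathcal B=\{\xi>C_1\varepsilon^p/t\}$ has measure at most $t$.

Both potentials vanish at infinity. Apply (R5) with $n=d-1$ to $(U-ct/2)_+$ and $(\tilde U-ct/2)_+$ on almost every slice. By (7), the slices of $Z$ and of $T(Z)$ at height $z$ have area at most $C(\xi(z)/t^m)^\nu$. Since $T$ changes volumes by a bounded factor,
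$$
|Z'|\le Ct^{-m\nu}\int_{\mathbb R\setminus\mathcal B}\xi^\nu\le Ct^{-m\nu}(\varepsilon^p/t)^{\nu-1}\varepsilon^p=Ct^dy^\nu .
$$
By (3), $\|k_2\|_m\le C(t^dy)^{1/m}$. Hölder's inequality now gives
$$
\int_{Z'}(1+|DT|)\le C|Z'|+C\|k_2\|_m|Z'|^{1-1/m}\le Ct^dy^{(d-2)/(d-1-m)},
$$
because $\frac1m+\nu(1-\frac1m)=\frac{d-2}{d-1-m}\le\nu$. Lemma 8 yields $|\{|h_i|\ge3t\}|\le Ct^dy^\kappa$.

*Case (II).* Fix a small constant $c_0>0$, and suppose the chord $\Omega\cap\{s_i=z\}$ meets $Z$. Since $|Dh|\le C(1+k_2)$, at least one of the following holds:

- the chord is shorter than $c_0t$;
- the integral of $k_2$ over the chord is at least $c_0t$;
- the chord contains a segment of length $c_0t$ on which $|h|>t/2$.

The corresponding sets of heights $z$ have measure at most $Cc_0t$, $C\varepsilon^2/(c_0t)$, and $C\varepsilon^4/(c_0t^3)$. These bounds follow from the concavity of the chord length, from (3), and from (8), respectively. Since $t\ge\varepsilon^\beta$ and $\beta<1$, their sum is at most $t/2$ if first $c_0$ and then $\varepsilon$ is small.

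The same argument applies to $T^{-1}$ and $T(Z)$. Thus the projection $\mathcal B$ of $Z\cup T(Z)$ onto the $i$th axis has measure at most $t$. For this choice $Z'$ is empty, and Lemma 8 gives the claim. ∎

*Proof of (4).* In case (I), sum Lemma 9 over the levels $t=2^jt_1\le C$:
$$
\int_{|h|>t_1}|h|^q\le C\varepsilon^{q}\sum_tt^{\,d-\kappa(d-p)}\le C\varepsilon^q .
$$
The exponent in the sum is positive by (5). In case (II) this integral vanishes.

On the rest of $\Omega$ we have $|h|\le C\,Ik_1+C\min(Ik_2,t_1)$. By (R4), $\|Ik_1\|_q\le C\|k_1\|_r\le C\varepsilon$. Since $q>m^*$, the weak-type bound in (R4) gives
$$
\int\min(Ik_2,t_1)^q\le Ct_1^{q-m^*}\varepsilon^{2m^*}\le C\varepsilon^{\beta q+m^*(2-\beta)} .
$$
Finally, $m^*(2-\beta)\ge m^*(2-p/d)=p\ge r=q(1-\beta)$. The last exponent is therefore at least $q$. ∎

## D Proof of the Lower Bound in Theorem 1

We first turn metrics into mixing functions. Call a measurable field $G$ of symmetric matrices on $\Omega_0$ a *metric* if its eigenvalues lie in a compact subset of $(0,\infty)$.

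**Lemma 10.** *For every metric $G$ there are smooth embeddings $f^n:\Omega_0\to\mathbb R^{d+1}$ such that $(Df^n)^\top Df^n\to G$ almost everywhere, with eigenvalues in a fixed compact subset of $(0,\infty)$.*

*Proof.* Extend $G$ by $\mathrm{Id}$ and mollify. This gives smooth metrics $G_n\to G$ almost everywhere, with uniform eigenvalue bounds. View $\Omega_0$ as a flat piece of a smooth closed hypersurface in $\mathbb R^{d+1}$, and extend $G_n$ to a Riemannian metric on it. A small multiple of the inclusion is strictly short, so (R6) gives a $C^1$ isometric embedding. Smooth maps are dense in $C^1$ and embeddings are open. Hence there is a smooth embedding whose induced metric is uniformly as close to $G_n$ as we wish. ∎

**Lemma 11.** *Let $T$ be a smooth volume-preserving diffeomorphism of $\Omega_0$ that is the identity on $B_{1/2}$. Let $\lambda_i$ be the singular values of $DT$. For suitable constants,*
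$$
\varepsilon^p>C\int\sum_i|\lambda_i^{1/2}-\lambda_i^{-1/2}|^p\quad\Longrightarrow\quad\mathcal R_{p,q}(\varepsilon)\ge c\|T-\mathrm{id}\|_q .
$$

*Proof.* Apply Lemma 10 to $G=(DT^\top DT)^{1/2}$. At corresponding points, the singular values for $f^n$ and $f^n\circ T^{-1}$ converge to $\lambda_i^{1/2}$ and $\lambda_i^{-1/2}$. By dominated convergence, both maps have $\Theta_p\le\varepsilon$ for large $n$. They push $\mathbb P_0$ to the same distribution.

Suppose an estimator has error less than $\eta$ in both models. The triangle inequality gives an isometry $L$ with $\|T-L\|_q\le C\eta$. On $B_{1/2}$ this bounds the affine map $L-\mathrm{id}$, so $|L-\mathrm{id}|\le C\eta$ on $\Omega_0$. Hence $\|T-\mathrm{id}\|_q\le C\eta$. ∎

Thin tubes are a familiar way to produce large displacements with little Sobolev energy; see Bouchala et al. (2020). Here we must also preserve volume, control the inverse, and move more mass than the tube contains.

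**Lemma 12 (Necklace).** *Let $d\ge3$ and let $\tau>0$ be small. There is a smooth volume-preserving diffeomorphism $T$ of $\Omega_0$, equal to the identity on $B_{1/2}$, such that:*

1. *$DT\in\mathrm{SO}(d)$ outside a set of measure at most $C\tau^{d-1}$;*
2. *$|DT|+|(DT)^{-1}|\le C/\tau$;*
3. *$|T(s)-s|\ge1$ on a set of measure at least $c\tau^{d(d-2)/(d-1)}$.*

*Proof.* For $\theta\in\mathbb R/2\pi\mathbb Z$ and $y\in\mathbb R^{d-1}$ with $|y|\le1/4$, use the coordinates
$$
s=\big(\sqrt{1+2y_1}\cos\theta,\ \sqrt{1+2y_1}\sin\theta,\ y_2,\dots,y_{d-1}\big).
$$
They describe a solid torus in $\Omega_0\setminus B_{1/2}$. The volume element is $d\theta\,dy$, and the coordinate map and its inverse have bounded derivatives.

Put $\rho=\tau^{(d-2)/(d-1)}\ge\tau$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $R$ be the $\pi$-periodic function with
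$$
R(\theta)=\tau+\rho\,\zeta(\theta/\rho)\qquad(|\theta|\le\pi/2).
$$
Then $|R'|\le C$. The *necklace* is $\{|y|\le R(\theta)\}$, and its *coating* is $\{R(\theta)<|y|<R(\theta)+\tau\}$.

On the necklace, let $T$ be the rotation $\theta\mapsto\theta+\pi$. The necklace has measure at least $c\rho^d$, which gives property 3. Outside the necklace and its coating, let $T$ be the identity.

In the coating, write $y=(R(\theta)+t)\omega$ with $0<t<\tau$ and $\omega\in\mathbb S^{d-2}$. The volume element is $J\,d\theta\,dt\,d\omega$, where $J(\theta,t)=(R(\theta)+t)^{d-2}$. We have
$$
\tau^{d-2}\le J\le C\rho^{d-2},\qquad|\partial_tJ|\le CJ/\tau,\qquad
\ell(t):=\int_0^\pi J\,d\theta\le C(\tau^{d-2}+\rho^{d-1})\le C\tau^{d-2}. \tag{9}
$$
The coating thus has measure at most $C\tau^{d-1}$, which gives property 1.

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ near $0$ and $0$ near $1$. In the coating, define $T(\theta,t,\omega)=(\theta',t,\omega)$ by
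$$
\int_\theta^{\theta'}J(\vartheta,t)\,d\vartheta=\chi(t/\tau)\,\ell(t). \tag{10}
$$
Since $J$ is $\pi$-periodic, $\theta'=\theta+\pi$ near $t=0$, while $\theta'=\theta$ near $t=\tau$. So the three pieces join smoothly. The inverse is obtained by changing the sign of the right side of (10).

Differentiating (10) in $\theta$ gives $J(\theta',t)\,\partial_\theta\theta'=J(\theta,t)$. Hence $T$ preserves volume, and by (9)
$$
|\partial_\theta\theta'|\le C(\rho/\tau)^{d-2}=C/\rho\le C/\tau .
$$
Differentiating in $t$, and using $|\theta'-\theta|\le\pi$, gives $J(\theta',t)\,|\partial_t\theta'|\le C\ell(t)/\tau$. Hence $|\partial_t\theta'|\le C/\tau$.

As functions of $(\theta,y)$, the coordinates $t=|y|-R(\theta)$ and $\omega=y/|y|$ have derivatives bounded by $C$ and $C/\tau$, respectively. Therefore both $\theta'$ and $y'=(R(\theta')+t)\omega$ have derivatives bounded by $C/\tau$. The same calculation applies to the inverse, which proves property 2. ∎

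*Proof of the lower bound.* Since $\mathcal R_{p,q}$ is nondecreasing, we may assume that $\varepsilon$ is small.

First let $T$ rotate the $(s_1,s_2)$-plane by the angle $c_0\varepsilon\,\zeta_0(|s|)$, where $\zeta_0\ne0$ is a smooth bump supported in $(1/2,1)$. Then $\lambda_i=1+O(c_0\varepsilon)$. For small fixed $c_0$, Lemma 11 gives $\mathcal R_{p,q}(\varepsilon)\ge c\varepsilon$ for all $p$ and $q$.

Next let $2\le p<2d-2$. For the necklace, the integral in Lemma 11 is at most $C\tau^{d-1-p/2}$. Choose $\tau^{d-1-p/2}=c_0\varepsilon^p$ with $c_0$ small. Then
$$
\mathcal R_{p,q}(\varepsilon)^q\ge c\,\tau^{d(d-2)/(d-1)}\ge c\,\varepsilon^{q_*}.
$$

Finally let $p<2$. Apply Theorem 3, proved below, with $w(\sigma)=|\sigma-1|^p+|\sigma^{-1}-1|^p$ and a fixed measure-preserving $\Phi_1$ that is not almost everywhere affine. We obtain two models with the same observations and arbitrarily small $\Theta_p$. Their transition map stays at $L^1$ distance at least $c$ from all affine maps. The triangle inequality, as in Lemma 11, gives $\mathcal R_{p,q}(\varepsilon)\ge c$. ∎

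## E Proofs for General Penalties

A *half-turn* rotates a box $Q\subset\Omega_0$ about its center by the angle $\pi$ in a coordinate plane, and fixes the rest of $\Omega_0$. We approximate measure-preserving maps by smoothed exchanges of adjacent cubes, following Brenier & Gangbo (2003). The additional task is to maintain one metric in which all $N+1$ latent representations have small penalty.

**Lemma 13.** *Let $H$ be a half-turn and $\eta>0$. There is $C_{H,\eta}$ such that, for all large $K$, some smooth volume-preserving diffeomorphism $V$ of $\Omega_0$ has the following properties:*

1. *the singular values of $DV$ lie in $[1/K,K]$;*
2. *$DV\in\mathrm{SO}(d)$ outside a set $\Sigma$ with $|\Sigma|\le C_{H,\eta}/K$;*
3. *$|\{V\ne H\}|\le\eta$.*

*Proof.* Write $Q=Q'\times Q''$, where $Q'$ is the rectangle being rotated and is centered at $0$. For $d=2$ the factor $Q''$ is absent. Choose a smooth, centrally symmetric convex curve $\Gamma$ inside $Q'$ that encloses almost all of its area. Parametrize it over $\mathbb R/2\pi\mathbb Z$ with $\det(\Gamma,\Gamma')$ constant. Then $\Gamma(\theta+\pi)=-\Gamma(\theta)$. In the coordinates $s=(r\Gamma(\theta),z)$, volume is proportional to $r\,dr\,d\theta\,dz$.

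Choose $\Gamma$ and a compact box $Y\subset(0,1)\times\operatorname{int}Q''$ so that $\{(r,z)\in Y\}$ covers $Q$ up to measure $\eta$. For small $\tau$, take a smooth cutoff $\chi(r,z)$ that equals $1$ on $Y$, vanishes outside its $\tau$-neighborhood, and has gradient at most $C/\tau$.

Define $V$ by $\theta\mapsto\theta+\pi\chi(r,z)$. It preserves volume, and it agrees with $H$ on $\{(r,z)\in Y\}$ and outside $Q$. It is locally rigid outside a set of measure $O(\tau)$. Both $V$ and $V^{-1}$ have derivatives $O(1/\tau)$. Take $\tau$ to be a sufficiently large multiple of $1/K$. ∎

*Proof of Theorem 3.*

**Approximation by half-turns.** Let $\Phi$ preserve $\mathbb P_0$ and let $\eta>0$. Divide $\Omega_0$ into congruent dyadic cubes $Q_l$ of diameter at most $\eta$. The sets $\Phi^{-1}(Q_l)$ form a partition with $|\Phi^{-1}(Q_l)|=|Q_l|$. On a fine enough dyadic grid, approximate it by a partition into unions $A_l$ of grid cubes. After reassigning a small fraction of the cubes, we have $|A_l|=|Q_l|$ and $\sum_l|A_l\setminus\Phi^{-1}(Q_l)|\le\eta$.

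Some permutation of the grid cubes takes each $A_l$ to $Q_l$. It is a product of transpositions of adjacent cubes, and each such transposition is induced by a half-turn of their union. The composition of these half-turns is within $\eta$ of $\Phi$ outside a set of measure $\eta$. Thus every $\Phi_j$ is an $L^2$ limit of finite compositions of half-turns.

**Adding one half-turn.** A *system* consists of a metric $G$ and smooth volume-preserving diffeomorphisms $T_0=\mathrm{id},T_1,\dots,T_N$ of $\Omega_0$. Its cost is
$$
\sum_{l=0}^N\int_{\Omega_0}\sum_iw\big(\sigma_i(G^{1/2}(DT_l)^{-1})\big).
$$
Fix a system, an index $j\ge1$, a half-turn $H$, and $\eta>0$. We claim that we can replace $T_j$ by $V\circ T_j$, where $|\{V\neq H\}|\le\eta$, and modify $G$ so that the cost increases by at most $\eta$.

Let $\lambda\ge1$ bound the operator norms of all $DT_l$ and their inverses. Since $\gamma(w)=0$, there are $a>b>0$ with $a/b$ arbitrarily large and $(w(a)+w(b))\,b/a$ arbitrarily small. Apply Lemma 13 with $K=a/(\lambda^3b)$, and put $F=D(V\circ T_j)$.

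Outside $T_j^{-1}(\Sigma)$, keep $G$. The integrand of the cost is unchanged there, because $DV$ is a rotation. On $T_j^{-1}(\Sigma)$, redefine
$$
G=ab\,(F^\top F)^{1/2}.
$$
The singular values of $G^{1/2}$ and of $G^{1/2}F^{-1}$ are $\sqrt{ab\,\sigma_i(F)}$ and $\sqrt{ab/\sigma_i(F)}$. Since $\sigma_i(F)\in[(\lambda K)^{-1},\lambda K]$, they lie in $[\lambda b,a/\lambda]$. On this set, all singular values appearing in the cost therefore lie in $[b,a]$, including those for $l\ne j$. By the monotonicity of $w$, the cost increases by at most
$$
(N+1)\,d\,(w(a)+w(b))\,C_{H,\eta}\,\lambda^3\,b/a .
$$
This can be made smaller than $\eta$, which proves the claim.

**Conclusion.** Start with $G=\mathrm{Id}$ and all $T_j=\mathrm{id}$, which has cost zero. Fix compositions of half-turns within $\delta/2$ of the maps $\Phi_j$, and apply the claim to each of their finitely many factors. All maps preserve volume, so the measures of the exceptional sets at most add up. For small $\eta$ we obtain a system of cost less than $\delta$ with $\|T_j-\Phi_j\|_{L^2(\mathbb P_0)}\le\delta$.

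Apply Lemma 10 to its metric, and put $f_j=f^n\circ T_j^{-1}$. These maps push $\mathbb P_0$ to the same distribution, and $f_j^{-1}\circ f_0=T_j$. By dominated convergence, $\sum_jE_w(f_j)$ tends to the cost as $n\to\infty$. ∎

For the positive part of Theorem 2 we must also determine the rotation in Lemma 7. The faces of the box do this.

**Lemma 14.** *Let two models with independent components generate the same observations, and let $k$ be as in (1). If $\delta>0$ and $\int\min(k,k^2)\le\delta^2$, then $\operatorname{MCC}(T(S),S)\ge1-C\delta^2$.*

*Proof.* We may assume that $\delta$ is small. We have $\|k_1\|_2\le\delta$ and $\|k_2\|_1\le\delta^2$. By (2) and (R4),
$$
\|h\|_2^2\le C\|Ik_1\|_{L^2(\Omega)}^2+C\|Ik_2\|_{L^1(\Omega)}\le C\delta^2. \tag{11}
$$

Let $F$ be a face of $\Omega$ normal to $e_i$, and let $F_\delta\subset\Omega$ be the adjacent slab of width $\delta$. For $y\in\Omega$, the integral of $|s-y|^{1-d}$ over $\Omega\cap\{s_i=z\}$ is at most $C(1+|\log|z-y_i||)$. By Cauchy–Schwarz, the integral of $Ik_1$ over each such slice is at most $C\delta$. Together with $\|Ik_2\|_{L^1(\Omega)}\le C\delta^2$, this gives $\int_{F_\delta}|h|\le C\delta^2$. Using $|Dh|\le C(1+k_2)$, we get
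$$
\int_F|h|\le\delta^{-1}\int_{F_\delta}|h|+\int_{F_\delta}|Dh|\le C\delta .
$$

Since $T(F)\subset\partial\tilde\Omega$, some coordinate $T_j$ is constant on a subset $F'\subset F$ of relative area at least $1/(2d)$. The affine function $L_j$ is thus within $C\delta$ of a constant in $L^1(F')$.

An affine function on $F$ with gradient $v$ has absolute value at most $t$ on a set of area at most $Ct/|v|$. Its $L^1(F')$ norm is therefore at least $c|v|$. Hence the tangential gradient of $L_j$ is $O(\delta)$. Since $|\nabla L_j|=1$, we conclude that $\nabla L_j=\pm e_i+O(\delta)$.

For small $\delta$, different $i$ give different $j$. So the linear part of $L$ is within $C\delta$ of a signed permutation. By (11), each $\pm S_i$ is within $C\delta$ in $L^2$ of the corresponding $T_j(S)$, up to an additive constant. Since $\operatorname{Var}S_i\ge c$, their squared correlation is at least $1-C\delta^2$. ∎

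*Proof of Theorem 2.* Suppose $\gamma(w)>0$. Let the estimator invert any model with independent components and $E_w\le\varepsilon$ that generates the observations. With $a,b,k$ as in (1), we have $\int(w(a)+w(b))\le C\varepsilon$.

There is $K_0$ such that $w(a)+w(b)\ge ck$ whenever $k\ge K_0$. Moreover, $a\ge\sqrt{1+k}$ or $b\le1/\sqrt{1+k}$, so
$$
w(a)+w(b)\ge\min\big\{w(\sqrt{1+k}),\ w(1/\sqrt{1+k})\big\}.
$$
For every $\eta>0$ it follows that
$$
\min(k,k^2)\le\eta+C_\eta\,(w(a)+w(b)).
$$
If $w(\sigma)\ge c(\sigma-1)^2$ near $1$, this also holds with $\eta=0$. Integrating and applying Lemma 14 proves part 1.

Now suppose $\gamma(w)=0$, and let $S\sim\mathbb P_0$. Splitting the binary digits of a uniform variable into disjoint subsequences gives maps $\Phi_1,\dots,\Phi_N$ such that the $\Phi_j(S)$ are independent with law $\mathbb P_0$. Apply Theorem 3 with $\delta\le\varepsilon$, and put $X=f_0(S)$. In model $j$, the sources of this observation are $S^{(j)}=f_j^{-1}(X)$. An estimator outputs the same $\hat S$ in all these models.

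The $Nd$ coordinates of the $\Phi_j(S)$ are orthonormal in $L^2$. By the Cauchy–Schwarz and Bessel inequalities,
$$
\sum_{j=1}^N\operatorname{MCC}(\hat S,\Phi_j(S))^2\le\frac1d\sum_{i}\sum_{j,l}\operatorname{Corr}(\hat S_i,\Phi_j(S)_l)^2\le1 .
$$
The coordinates of $S^{(j)}$ are also centered with unit variance. Replacing $\Phi_j(S)$ by $S^{(j)}$ therefore changes each correlation by at most $\delta$. For some $j$ we obtain $\operatorname{MCC}(\hat S,S^{(j)})\le N^{-1/2}+\delta$. Let $N\to\infty$ and $\delta\to0$. ∎

**The examples in Section 5.** Let $w(\sigma)=|\sigma-1|^p+|\sigma^{-1}-1|^r$. If $1/p+1/r>1$, take $a=n^{1/p}$ and $b=n^{-1/r}$ with $n\to\infty$. Then $w(a)+w(b)\le2n+2$, so $\gamma(w)=0$. If $1/p+1/r\le1$, put $n=w(a)+w(b)$ for arbitrary $a,b$. Then
$$
a/b\le(1+n^{1/p})(1+n^{1/r})\le4(1+n),
$$
so $\gamma(w)>0$. The penalty $(\sigma-\sigma^{-1})^2$ dominates the case $p=r=2$. For the last two rows of the table, take $a=1$ and $b\to0$.
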